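\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pa}{\partial}
\newcommand{\sk}{\mathrm{skew}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sB}{\mathscr{B}}

\title{Identifiability of the Hamiltonian Gradient\\ in Model-free Continuous-Time Reinforcement Learning}
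\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning based on the stochastic maximum principle sets out to learn the Hamiltonian gradient of the current feedback policy. This paper asks how much of that function is determined by independent episodes, which reveal the diffusion coefficient $\sigma$ only through $\sigma\sigma^{\T}$. We prove that all models with the same generator and costs share one Hamiltonian gradient if and only if $\sigma^{\T}Z$ is symmetric, where $Z$ is the martingale integrand of the adjoint equation. We then find the $L^2$-closure of the whole identified set, for possibly degenerate noise of rank at least two. The gradient is determined at the points from which the state cannot reach an asymmetry of $\sigma^{\T}Z$, and it is arbitrary at all other points. For nondegenerate noise in dimension at least two, the two regions are separated by one critical time, and the gradient is identifiable for every policy only if the cost is a potential-based reshaping of a state-independent cost. In an explicit example, two Cholesky factors of one covariance matrix give opposite signs to a component of the gradient.
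\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) expresses the derivative of a cost functional through the gradient of the Hamiltonian in the action variable. Bo, Huang and Wang~\cite{BHW} show that, along a feedback policy, this gradient is a deterministic function $H_a(t,x)$. They propose a model-free reinforcement learning (RL) algorithm that learns $H_a$ from data and then uses it to improve the policy.

This raises a prior question: \emph{is $H_a$ determined by what the agent can observe?} The law of an episode depends on the diffusion coefficient $\sigma$ only through $\sigma\sigma^{\T}$, whereas the Hamiltonian and the adjoint backward stochastic differential equation (BSDE) contain $\sigma$ itself. If the adjoint were the gradient of a value function, the choice of square root would cancel. As pointed out in \cite{BHW}, it is in general not that gradient. We decide exactly when the choice cancels, and we describe all functions $H_a$ that are compatible with the observations when it does not.

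\subsection{Literature Review}
The SMP goes back to Bismut~\cite{Bismut}, Bensoussan~\cite{Bensoussan} and Peng~\cite{Peng}. Several algorithms evaluate its adjoint along a feedback policy that is not optimal. Examples are the gradient method of Reisinger et al.~\cite{RSZ}, adjoint matching as analyzed by Domingo-Enrich and Han~\cite{DH}, and the policy iteration of Huh et al.~\cite{HKJ}, who also give a formula for the gap between the adjoint and the value gradient. In these works $\sigma$ is given, so our question does not arise. Nor does it arise for the $q$-function of Jia and Zhou~\cite{JZ} or the advantage rate of Cheng et al.~\cite{CGZ}, which are defined from the generator and the costs. It is specific to the model-free use of the SMP in \cite{BHW}.

It is classical that a stochastic flow carries more information than its generator. Elworthy, Le Jan and Li~\cite{ELL} study the metric connection induced by a stochastic differential equation (SDE). The semigroup on one-forms depends on this connection, while its restriction to exact forms does not. Using the theorem of Narasimhan and Ramanan~\cite{NR}, they also show that every metric connection occurs if enough Brownian motions are allowed. The twists in Section~\ref{sec:twist} are differences of such connections over the state-action space, and the sufficiency half of Proposition~\ref{prop:criterion} is a controlled analogue of the statement about exact forms. Rotations of the noise also appear in Krylov's quasiderivatives~\cite{Krylov04}, and the related freedom in pathwise gradient estimators is exploited by Jankowiak and Obermeyer~\cite{JO}.

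In causal inference, Nasr-Esfahany and Kiciman~\cite{NK} rotate multidimensional noise to obtain models that fit the same data and disagree on individual counterfactuals. Balestriero et al.~\cite{BLV} discuss this action-dependent freedom for world models. On the positive side, Sokol and Hansen~\cite{SH} show that the generator of an SDE determines its postintervention laws. The function $H_a$ is covered by neither kind of result. It is an average and not an individual counterfactual, but it refers to perturbations that depend on the unperturbed trajectory. To our knowledge, neither a criterion for its identifiability nor its identified set has been given before.

\subsection{Our Contributions}
Our first result is a necessary and sufficient condition (Proposition~\ref{prop:criterion}). The Hamiltonian gradient is identifiable if and only if the skew part $\kappa$ of $\sigma^{\T}Z$ vanishes along the trajectory. No ellipticity or rank condition is needed. For bounded $\sigma$, rotations of the noise with first derivatives at most $\lambda\le1$ produce an ambiguity of exact order $\lambda\|\kappa\|$.

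Our second and main result is an all-or-nothing law (Theorem~\ref{thm:main}). Let $\cD$ be the set of points from which the state reaches $\{\kappa\neq0\}$ with positive probability, and let the noise have rank at least two on $\cD$. Then the closure of the identified set consists of \emph{all} square-integrable functions that agree with $H_a$ outside $\cD$. The difficulty is that a rotation has no direct effect where $\kappa=0$, and $\cD$ can be much larger than $\{\kappa\ne0\}$. We show, by a blow-up argument and Bony's propagation theorem~\cite{Bony}, that the asymmetry can be spread backward to almost all of $\cD$. We then realize the required connections by small, rapidly oscillating rotations, in the spirit of Nash's corrugations~\cite{Nash}. With three or more Brownian motions, no further noise is needed.

Our third result concerns nondegenerate noise in dimension $d\geq2$ (Theorem~\ref{thm:elliptic}). Here $\cD=[0,\tau)\times\R^d$, where $\tau$ is the last time at which $(\nabla u)^{\T}H_a$ fails to be a gradient field and $u$ is the policy. We also classify the problems in which $H_a$ is identifiable for every policy. They are exactly those in which, after potential-based shaping in the sense of Ng et al.~\cite{NHR}, the cost does not depend on the state.

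Section~\ref{sec:problem} describes the control problem and the observations. Section~\ref{sec:H} compares the Hamiltonian gradients of equivalent models. Section~\ref{sec:main} states the main results, Section~\ref{sec:examples} gives two explicit examples, and Section~\ref{sec:conclusion} concludes. The main results are proved in Appendix~\ref{app:main} and the lemmas in Appendix~\ref{app:aux}.

\medskip
\noindent{\bf Notations.}
\begin{center}
\begin{tabular}{ll}
$\langle A,B\rangle$, $|A|$ & $\tr(A^{\T}B)$ and the associated norm\\
$\sk(A)$, $\so(r)$ & $(A-A^{\T})/2$, and the skew-symmetric $r\times r$ matrices\\
$\pa_1,\dots,\pa_{d+l}$ & The partial derivatives in $(x,a)\in\R^d\times\R^l$\\
$\nabla$ & The gradient or Jacobian in $x$ of a function of $(t,x)$\\
$\varphi^u(t,x)$ & $\varphi(t,x,u(t,x))$\\
$\cQ$ & The open strip $(0,T)\times\R^d$\\
$\|\cdot\|$ & The norm of $L^2([0,T]\times\Omega)$
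\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}
Fix $T>0$. Let $W$ be an $r$-dimensional Brownian motion, and let $\xi$ be an independent $\R^d$-valued random variable with $\E|\xi|^4<\infty$. We use the augmented filtration of $(\xi,W)$. A control is an $\R^l$-valued progressively measurable process $\alpha$ with $\|\alpha\|<\infty$. Its state and cost are
\begin{align}
\d X^\alpha_t&=b(t,X^\alpha_t,\alpha_t)\d t+\sigma(t,X^\alpha_t,\alpha_t)\d W_t,\qquad X^\alpha_0=\xi,\label{state}\\
J(\alpha)&=\E\left[\int_0^Tf(t,X^\alpha_t,\alpha_t)\d t+g(X^\alpha_T)\right].\label{cost}
\end{align}
The following conditions are essentially those of \cite{BHW}.

\begin{ass}\label{ass1}
The functions $b,\sigma,f,g$ and $u:[0,T]\times\R^d\to\R^l$ are twice differentiable in the state and action variables. They and these derivatives are jointly continuous. For some $M>0$:
\begin{itemize}
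\item[{\rm(A1)}] the first and second derivatives of $(b,\sigma)$ are bounded by $M$;
\item[{\rm(A2)}] the second derivatives of $f$ and $g$ are bounded by $M$;
\item[{\rm(A3)}] the first and second derivatives of $u$ are bounded by $M$.
\end{itemize}
\end{ass}

We call such a quadruple $(b,\sigma,f,g)$ a \emph{model} and such a $u$ a \emph{policy}. The constant $M$ may depend on both. Unless stated otherwise, the policy is fixed. Let $X$ solve
\[
\d X_t=b^u(t,X_t)\d t+\sigma^u(t,X_t)\d W_t,\qquad X_0=\xi,
\]
and put $\alpha_t=u(t,X_t)$. The solution started from $(t,x)$ is $X^{t,x}$. The occupation measure is $\mu(A)=\E\int_0^T\mathbf 1_A(t,X_t)\d t$. We identify $h\in L^2(\mu)$ with the process $h(t,X_t)$, so that $L^2(\mu)$ is a closed subspace of $L^2([0,T]\times\Omega)$. The generator for the action $a$ is
\[
\cL^a\varphi=\pa_t\varphi+b(t,x,a)^{\T}\nabla\varphi+\tfrac12\tr\big(\sigma\sigma^{\T}(t,x,a)\nabla^2\varphi\big),
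\]
and $\cL^u$ is obtained by setting $a=u(t,x)$.

Two models are \emph{equivalent} if they have the same $b,f,g$ and $\tilde\sigma\tilde\sigma^{\T}=\sigma\sigma^{\T}$. We then write $\tilde\sigma\sim\sigma$. The two models may use different numbers of Brownian motions.

The agent runs episodes driven by independent copies of $(\xi,W)$. At each point of a time grid she selects the policy to be followed until the next grid point, as a measurable function of all her past observations and of private randomness. She observes the states, the actions, and the running and terminal costs.

\begin{lemma}\label{lem:data}
The law of the agent's observations is the same in equivalent models. So are $\mu$ and the cost of every policy.
\end{lemma}

Thus the agent can learn at most $(b,\sigma\sigma^{\T},f,g)$ and the law of $\xi$. We grant her exact knowledge of these, and call a quantity \emph{identifiable} if it is the same in all equivalent models.

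\section{The Hamiltonian Gradient in Equivalent Models}\label{sec:H}
Assumption~\ref{ass1} is in force from now on.

\subsection{The Identified Set}
The Hamiltonian is $H(t,x,a,y,z)=b(t,x,a)^{\T}y+\langle\sigma(t,x,a),z\rangle+f(t,x,a)$, and the adjoint BSDE is
\begin{align}\label{BSDE}
\d Y_t=-\nabla_xH(t,X_t,\alpha_t,Y_t,Z_t)\d t+Z_t\d W_t,\qquad Y_T=\nabla g(X_T).
\end{align}
For every bounded control $\beta$, the classical first variation formula (see \cite{Bensoussan}) reads
\begin{align}\label{variation}
\frac{\d}{\d\epsilon}J(\alpha+\epsilon\beta)\Big|_{\epsilon=0}=\E\int_0^T\nabla_aH(t,X_t,\alpha_t,Y_t,Z_t)^{\T}\beta_t\,\d t.
\end{align}
Let $\sigma_k$ be the $k$-th column of $\sigma$, and let $\Phi=\Phi^{t,x}$ solve
\[
\d\Phi_s=(\nabla_xb)^u(s,X^{t,x}_s)\Phi_s\d s+\sum_{k=1}^r(\nabla_x\sigma_k)^u(s,X^{t,x}_s)\Phi_s\d W^k_s,\qquad\Phi_t=I.
\]
For $F\in C_c^\infty(\cQ;\R^d)$, define
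\begin{align}
v(t,x)&=\E\left[\Phi_T^{\T}\nabla g(X_T^{t,x})+\int_t^T\Phi_s^{\T}(\nabla_xf)^u(s,X_s^{t,x})\d s\right],\label{v}\\
w^F(t,x)&=\E\int_t^T\Phi_s^{\T}F(s,X_s^{t,x})\d s.\label{w}
\end{align}
For $F=0$, the next lemma is the decoupling result \cite[Lemma 3.2]{BHW}.

\begin{lemma}\label{lem:field}
The functions $v,\nabla v,w^F,\nabla w^F$ are jointly continuous and have at most linear growth. If $F(t,X_t)$ is added to $\nabla_xH$ in \eqref{BSDE}, the solution is $\big(v+w^F,\nabla(v+w^F)\sigma^u\big)(t,X_t)$.
\end{lemma}

The \emph{Hamiltonian gradient} is the continuous function
\[
H_a^\sigma(t,x)=\nabla_aH\big(t,x,u(t,x),v(t,x),\nabla v(t,x)\sigma^u(t,x)\big),
\]
and its \emph{identified set} is
\[
\cI=\{H_a^{\tilde\sigma}:\tilde\sigma\sim\sigma\}\subset L^2(\mu;\R^l).
\]
We will describe $\cI$ in terms of
\begin{align}\label{kappa}
\kappa=\sk\big((\sigma^u)^{\T}\nabla v\,\sigma^u\big),\qquad
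\cD=\left\{(t,x):\E\int_t^T\big(|\kappa(s,X_s^{t,x})|\wedge1\big)\d s>0\right\}.
\end{align}
Thus $\kappa$ is the curl of $v$ in the directions of the noise. The expectation in \eqref{kappa} is continuous in $(t,x)$, so $\cD$ is relatively open in $[0,T]\times\R^d$.

\subsection{Twisted Adjoint Equations}\label{sec:twist}
A \emph{twist} is a family $S=(S_1,\dots,S_{d+l})$ of Borel maps $[0,T]\times\R^d\to\so(r)$ such that every $\sigma^uS_j$ is bounded. The Borel families with $\sup(1+|x|)|S(t,x)|<\infty$ form a Banach space $\sB$ of twists. For a twist $S$, let $(Y^S,Z^S)$ solve
\begin{align}\label{twisted}
\d(Y^S_t)_i=-\big[\pa_iH(t,X_t,\alpha_t,Y^S_t,Z^S_t)+\langle\sigma^uS_i(t,X_t),Z_t^S\rangle\big]\d t+(Z^S_t\d W_t)_i,\quad i\le d,
\end{align}
with $Y^S_T=\nabla g(X_T)$. Put $K^S=\sk((\sigma^u)^{\T}Z^S)$, so that $\langle\sigma^uS_j,Z^S\rangle=\langle S_j,K^S\rangle$, and
\begin{align}\label{HS}
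(\cH^S_t)_k=\pa_{d+k}H(t,X_t,\alpha_t,Y^S_t,Z^S_t)+\langle S_{d+k}(t,X_t),K^S_t\rangle,\qquad k\le l.
\end{align}
Note that $(Y^S,Z^S)$ does not depend on the action components $S_{d+1},\dots,S_{d+l}$.

\begin{lemma}\label{lem:twist}
Let $S$ and $S'$ be twists.
\begin{itemize}
\item[{\rm(i)}] $Y^S$, $Z^S$ and $\cH^S$ belong to $L^2(\mu)$, and $S\mapsto Z^S$ is continuous on $\sB$.
\item[{\rm(ii)}] $Z^{S+\lambda S'}=\sum_{n\ge0}\lambda^nz_n$ for $\lambda\in\R$, where $z_n\in L^2(\mu)$ and $\sum_nR^n\|z_n\|<\infty$ for all $R>0$.
\item[{\rm(iii)}] $\cH^S=H_a^\sigma$ holds $\mu$-a.e.\ outside $\cD$.
\end{itemize}
\end{lemma}

Every equivalent model is represented by a twist.

\begin{lemma}\label{lem:equiv}
If $\tilde\sigma\sim\sigma$, there is a twist $S$ such that
\begin{align}\label{connection}
\sigma^uS_j(\sigma^u)^{\T}=\big(\pa_j\tilde\sigma\,\tilde\sigma^{\T}-\pa_j\sigma\,\sigma^{\T}\big)^u,\qquad j\le d+l.
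\end{align}
Every such twist satisfies $\cH^S=H_a^{\tilde\sigma}$ in $L^2(\mu)$.
\end{lemma}

\subsection{Rotations of the Noise}
A \emph{rotation field} is a map $O:[0,T]\times\R^d\times\R^l\to SO(r)$ that equals $I$ outside a compact set and is jointly continuous together with its first two derivatives in $(x,a)$. Then $\sigma O$ satisfies (A1) and $\sigma O\sim\sigma$. Moreover, \eqref{connection} holds with $S_j=(\pa_jO\,O^{\T})^u$.

Fix a smooth function $\chi:\R^l\to[0,1]$ that is supported in the unit ball and equals $1$ near the origin. Put $\chi_\delta=\chi((a-u(t,x))/\delta)$. Given $R_k\in C_c^\infty(\cQ;\so(r))$, angles $\phi_p\in C_c^\infty([0,T]\times\R^d)$ and matrices $\Lambda_p\in\so(r)$, the formula
\begin{align}\label{rotation}
O=\exp\Big(\chi_\delta\sum_{k=1}^l(a_k-u_k)R_k\Big)\,e^{\chi_\delta\phi_1\Lambda_1}\cdots e^{\chi_\delta\phi_N\Lambda_N}
\end{align}
defines a rotation field. Neither $O^u=e^{\phi_1\Lambda_1}\cdots e^{\phi_N\Lambda_N}$ nor the twist of $O$ depends on $\delta$. The twist is
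\begin{align}\label{rotationtwist}
S_{d+k}=R_k\quad(k\le l),\qquad S_i=\pa_i(O^u)(O^u)^{\T}-\sum_{k=1}^l\pa_iu_k\,R_k\quad(i\le d).
\end{align}

\section{Main Results}\label{sec:main}
We begin by deciding when $\cI$ is a single point.

\begin{prop}[Criterion for Identifiability]\label{prop:criterion}
Let Assumption~\ref{ass1} hold. The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\cI=\{H_a^\sigma\}$;
\item[{\rm(ii)}] $H_a^{\sigma O}=H_a^\sigma$ in $L^2(\mu)$ for every rotation field with $O^u\equiv I$;
\item[{\rm(iii)}] $\sigma(t,X_t,\alpha_t)^{\T}Z_t$ is symmetric $\d t\otimes\Pb$-a.e.;
\item[{\rm(iv)}] $\mu(\cD)=0$.
\end{itemize}
If $\sigma^u$ is bounded, then for all $\lambda\in(0,1]$,
\begin{align}\label{twosided}
C^{-1}\lambda\|\kappa\|\le\sup_{|\nabla_{(x,a)}O|\le\lambda}\big\|H_a^{\sigma O}-H_a^\sigma\big\|\le C\lambda\|\kappa\|.
\end{align}
The supremum is over rotation fields, and $C$ depends only on $T$, $M$, $\sup|\sigma^u|$ and the dimensions.
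\end{prop}

\begin{remark}
Condition {\rm(iii)} is automatic when $\sigma^u$ has rank at most one. This covers both numerical experiments in \cite{BHW}. When {\rm(iii)} fails, two equivalent models have gradients at some distance $2\epsilon>0$. By Lemma~\ref{lem:data} and the triangle inequality, every estimator then has expected error at least $\epsilon$ in one of them, whatever the number of episodes.
\end{remark}

To describe $\cI$ when the criterion fails, we impose one more condition. It allows degenerate noise and does not require hypoellipticity.

\begin{ass}\label{ass2}
The matrix $\sigma^u$ has rank at least two on $\cD$. In addition, $\sigma^u$ is locally Lipschitz in $(t,x)$ or has rank $d$ everywhere.
\end{ass}

\begin{theorem}[The Identified Set]\label{thm:main}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. The closure of $\cI$ in $L^2(\mu;\R^l)$ is
\begin{align}\label{main}
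\overline{\cI}=\big\{h\in L^2(\mu;\R^l):\ h=H_a^\sigma\ \ \mu\text{-a.e.\ outside }\cD\big\}.
\end{align}
If $r\ge3$, then for every $\epsilon>0$ the functions $H_a^{\sigma O}$, with $O$ a rotation field satisfying $\sup|O-I|\le\epsilon$, are already dense in this set.
\end{theorem}

\begin{remark}\label{rem:functional}
Let $\beta\in L^2(\mu;\R^l)$. If $\beta=0$ a.e.\ on $\cD$, the number $\int\beta^{\T}H_a^\sigma\,\d\mu$ is identifiable. Otherwise its values over the equivalent models are dense in $\R$, so even its sign is undetermined. These numbers, with $\beta$ a parameter derivative of the critic, are what the inner loop of \cite[Algorithm 1]{BHW} measures. Note that \eqref{main} uses models with arbitrarily large $M$, whereas \eqref{twosided} describes rotations with bounded first derivatives.
\end{remark}

For nondegenerate noise, the set $\cD$ can be read off from $u$ and $H_a^\sigma$.

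\begin{theorem}[Nondegenerate Noise]\label{thm:elliptic}
Let Assumption~\ref{ass1} hold, let $d\ge2$, and let $\sigma\sigma^{\T}$ be positive definite everywhere.
\begin{itemize}
\item[{\rm(i)}] With the convention $\sup\emptyset=0$, put
\[
\tau=\sup\big\{t\in[0,T]:\ x\mapsto\nabla u(t,x)^{\T}H_a^\sigma(t,x)\text{ is not a gradient field}\big\}.
\]
Then $\cD=[0,\tau)\times\R^d$, and $\overline\cI$ consists of all $h\in L^2(\mu;\R^l)$ that agree with $H_a^\sigma$ after time $\tau$.
\item[{\rm(ii)}] The Hamiltonian gradient is identifiable for every policy if and only if there are a function $k(t,a)$ and a function $V\in C^{1,2}([0,T]\times\R^d)$ of polynomial growth such that
\begin{align}\label{bandit}
f(t,x,a)=k(t,a)-\cL^aV(t,x),\qquad g=V(T,\cdot).
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
Under \eqref{bandit}, It\^o's formula turns the cost into a constant plus $\E\int_0^Tk(t,\alpha_t)\d t$, so observing the state is useless. In every other problem covered by Theorem~\ref{thm:elliptic}, some policy has $\tau>0$. On the other hand, $\tau=0$ whenever $H_a^\sigma\equiv0$, so the stationarity condition of the SMP is identifiable.

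Since $v(T,\cdot)=\nabla g$, one can often see that $\tau=T$ without solving an equation. Take $b=Ax+Ba$, a constant $\sigma$, $f=f_1(x)+f_2(a)$, $g=\frac12x^{\T}Gx$ with $G$ symmetric, and $u=K(t)x$. Then $\overline\cI$ is all of $L^2(\mu;\R^l)$ as soon as $GBK(T)$ is not symmetric.
\end{remark}

\begin{remark}\label{rem:replay}
These results do not contradict \cite{BHW}. The inner loop there runs the control $\alpha+\epsilon\beta(\cdot,X_\cdot)$, in which the unperturbed state $X$ is driven by the same Brownian path as the perturbed one. It therefore replays the noise. Two runs with common noise have covariation rate $\sigma(t,x,a)\sigma(t,x',a')^{\T}$. If two equivalent models share this kernel, the right side of \eqref{connection} vanishes and their Hamiltonian gradients agree. Thus replay supplies information that independent episodes lack whenever $\mu(\cD)>0$.

The gradient of the cost in the policy parameters is always identifiable, by Lemma~\ref{lem:data}. An agent without replay may therefore choose a square root by convention and use the formula in \cite[Lemma 3.1]{BHW}, provided that she computes both the Hamiltonian gradient and the state sensitivity with that same square root.
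\end{remark}

\section{Examples}\label{sec:examples}

\subsection{An LQ Problem with Rotated Noise}\label{sec:LQ}
Let $d=r=l=2$ and $\Lambda=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $\ell\in\R^2$, take
\[
b=a,\qquad\sigma^{(\ell)}=e^{(\ell^{\T}a)\Lambda},\qquad f=\tfrac12|a|^2,\qquad g=\tfrac12|x|^2.
\]
All these models are equivalent to the linear-quadratic (LQ) model with $\ell=0$. The optimal policy is $-n(t)x$, where $n(t)=(1+T-t)^{-1}$. For a continuous function $\omega$, consider
\[
u(t,x)=-n(t)x-\omega(t)\Lambda x,\qquad\vartheta(t)=\int_t^T\omega(s)\d s.
\]
Since $\nabla_xH=0$, we have $v(t,x)=\E[X_T^{t,x}]=n(t)e^{-\vartheta(t)\Lambda}x$. Hence $\kappa=-n\sin\vartheta\,\Lambda$ and
\begin{align}\label{LQ}
H_a^{\sigma^{(\ell)}}(t,x)=n(t)\big(e^{-\vartheta(t)\Lambda}-I\big)x-\omega(t)\Lambda x-2n(t)\sin\vartheta(t)\,\ell.
\end{align}
For $\omega\equiv\epsilon$, this equals
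\[
-\epsilon\big[(1+(T-t)n(t))\Lambda x+2(T-t)n(t)\ell\big]+O(\epsilon^2).
\]
The term containing the unobservable vector $\ell$ is of the same order as the rest. The relative ambiguity thus persists as the policy approaches the optimum.

Next let $\omega(t)=\sin(4\pi t/T)\mathbf 1_{\{t\ge T/2\}}$. On $[0,T/2]$, both $\kappa$ and \eqref{LQ} vanish for every $\ell$. However, $\kappa\ne0$ just before $T$, so $\cD=[0,T)\times\R^2$. By Theorem~\ref{thm:main}, other equivalent models have essentially arbitrary Hamiltonian gradients on $[0,T/2]$ as well.

Finally, multiply $b$ and $\sigma^{(0)}$ by a smooth function of time that vanishes on $[0,T/4]$ and equals $1$ on $[T/2,T]$. The set $\cD$ does not change, but every equivalent model now has Hamiltonian gradient $u$ on $[0,T/4]$. Thus the rank condition in Assumption~\ref{ass2} cannot simply be dropped.

\subsection{Two Cholesky Factors}
Add to the LQ problem a third action $a_3$ that sets the correlation of the two noise components to $\sin a_3$. Keep $b=(a_1,a_2)^{\T}$ and the same formulas for $f$ and $g$. Ordering the state variables in the two possible ways gives, for $|a_3|<\pi/2$, the Cholesky factors
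\[
\sigma=\begin{pmatrix}1&0\\\sin a_3&\cos a_3\end{pmatrix},\qquad
\tilde\sigma=\begin{pmatrix}\cos a_3&\sin a_3\\0&1\end{pmatrix}.
\]
These formulas define equivalent models for all $a_3$. Extend the policy of Section~\ref{sec:LQ} by $u_3=0$. Then $v$ is unchanged in both models, and
\[
(H_a^\sigma)_3=\pa_1v_2=-n\sin\vartheta,\qquad(H_a^{\tilde\sigma})_3=\pa_2v_1=n\sin\vartheta.
\]
Wherever $\sin\vartheta\ne0$, the two Hamiltonian gradients push the correlation in opposite directions.

\section{Conclusion}\label{sec:conclusion}
Away from stationary policies, the Hamiltonian gradient depends in general on how the noise is shared between different states and actions. Independent episodes do not reveal this. We have shown that the dependence disappears exactly when $\sigma^{\T}Z$ is symmetric. For noise of rank at least two, the gradient is otherwise undetermined on the entire past of the asymmetry.

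Two cases remain open. When $r=2$, our proof of \eqref{main} uses models with a third Brownian motion. Proposition~\ref{prop:criterion} gives non-identifiability without it, but we do not know whether density holds with only two. Also, when the rank of $\sigma^u$ drops below two on part of $\cD$, the criterion and the inclusion ``$\subset$'' in \eqref{main} remain valid, but we have not determined $\overline\cI$.

\appendix
\section{Proofs of Main Results}\label{app:main}
We use the following known facts in both appendices.
\begin{itemize}
\item[(F1)] (See \cite[Section 2]{EPQ}.) Let $\mathsf A_t$ be a progressively measurable linear map with $|\mathsf A_t(y,z)|\le L(|y|+|z|)$. For square-integrable data, the BSDE $\d y=-(\mathsf A_t(y,z)+F_t)\d t+z\,\d W$, $y_T=\zeta$, has a unique square-integrable solution, and
\[
\|y\|+\|z\|\le C_{L,T}\big((\E|\zeta|^2)^{1/2}+\|F\|\big).
\]
If $\zeta=0$ and $\gamma\ge4L+4L^2$, It\^o's formula for $e^{\gamma t}|y_t|^2$ gives $\|e^{\gamma t/2}z\|\le2\gamma^{-1/2}\|e^{\gamma t/2}F\|$.
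\item[(F2)] (See \cite[Sections 2.8--2.9]{Krylov80}.) For every $q<\infty$, the processes $X^{t,x}$ and $\Phi^{t,x}$ are $L^q$-differentiable in $x$. They and their derivatives are $L^q$-continuous in $(t,x)$, and $\nabla X$, $\Phi$, $\nabla\Phi$ are bounded in $L^q$ uniformly in $(t,x)$. If a running and a terminal cost are continuous and of polynomial growth together with two $x$-derivatives, their expected total along $X^{t,x}$ is a $C^{1,2}$ solution of the backward Kolmogorov equation.
\item[(F3)] (See \cite{SV72,SV79}.) The martingale problem for $\cL^u$ is well posed. If $\sigma^u$ has rank $d$ everywhere, then $X_s^{t,x}$ charges every nonempty open set for $s>t$.
\item[(F4)] (Bony \cite[Th\'eor\`eme 2.1]{Bony}.) Let $\cE$ be a relatively closed subset of an open set $U$ in Euclidean space. Call $\nu$ an exterior normal at $z\in\cE$ if the open ball with center $z+\nu$ and radius $|\nu|$ misses $\cE$. If a locally Lipschitz vector field on $U$ is orthogonal to all exterior normals, then each of its integral curves that meets $\cE$ lies in $\cE$.
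\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
By Lemma~\ref{lem:field}, (iii) says that $\kappa=0$ $\mu$-a.e. By the Markov property, the $\mu$-integral of the expectation in \eqref{kappa} equals $\E\int_0^Ts\,(|\kappa(s,X_s)|\wedge1)\d s$. Hence (iii) and (iv) are equivalent. Clearly (i) implies (ii).

For a twist $S$, put $(\hat Y,\hat Z,\hat H)=(Y^S-Y,Z^S-Z,\cH^S-H_a^\sigma)$ and
\[
\mathsf L_j=\big((\pa_jb)^u\big)^{\T}\hat Y+\langle(\pa_j\sigma)^u,\hat Z\rangle.
\]
The pair $(\hat Y,\hat Z)$ solves a BSDE with zero terminal value, whose driver has components
\begin{align}\label{driver}
\mathsf L_i+\langle\sigma^uS_i,Z^S\rangle=\mathsf L_i+\langle\sigma^uS_i,\hat Z\rangle+\langle S_i,\kappa\rangle,\qquad i\le d.
\end{align}
The same expression with $i=d+k$ equals $\hat H_k$. By (F1),
\begin{align}\label{upper}
\|\hat H\|\le C\sum_{j\le d+l}\|\langle S_j,\kappa\rangle\|,
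\end{align}
where $C$ depends on $S$ only through an upper bound for $|\sigma^uS|$. Together with Lemma~\ref{lem:equiv}, this shows that (iii) implies (i). It also gives the upper bound in \eqref{twosided}.

For the converse, take $R\in C_c^\infty(\cQ;\so(r))$. Let $O$ be the field \eqref{rotation} with $R_1=R$, all other $R_k$ zero, and no angles. Then $O^u\equiv I$, $S_{d+1}=R$ and $S_i=-\pa_iu_1R$. Since $\langle\sigma^uR,Z^S\rangle=\hat H_1-\mathsf L_{d+1}$, the driver \eqref{driver} equals
\[
\mathsf L_i+\pa_iu_1\,\mathsf L_{d+1}-\pa_iu_1\,\hat H_1.
\]
Treating the last term as a source, (F1) gives $\|\hat Y\|+\|\hat Z\|\le C\|\hat H\|$, with $C$ independent of $R$. Because $\langle R,\kappa\rangle=\hat H_1-\mathsf L_{d+1}-\langle\sigma^uR,\hat Z\rangle$, we obtain
\begin{align}\label{lower}
\|\langle R,\kappa\rangle\|\le C\big(1+\sup|\sigma^uR|\big)\,\|H_a^{\sigma O}-H_a^\sigma\|.
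\end{align}
As $R$ is arbitrary, (ii) implies (iii).

Finally, let $\sigma^u$ be bounded, so that $\kappa\in L^2(\mu)$. Approximating $\kappa/|\kappa|$ on $\{\kappa\ne0\}$, choose $R_0\in C_c^\infty(\cQ;\so(r))$ with $|R_0|\le1$ and $\|\langle R_0,\kappa\rangle\|\ge\frac12\|\kappa\|$. Put $R=c\lambda R_0$. The exponential map is $1$-Lipschitz on $\so(r)$, so
\[
|\nabla_{(x,a)}O|\le Cc\lambda\big(1+\delta\sup|\nabla R_0|\big).
\]
This is at most $\lambda$ if $c=1/(2C)$ and $\delta$ is small. Now \eqref{lower} gives the lower bound in \eqref{twosided}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right side of \eqref{main} is closed. It contains $\cI$ by Lemmas~\ref{lem:twist}(iii) and~\ref{lem:equiv}. Appending a zero column to $\sigma$ changes none of $H_a^\sigma$, $\cD$, $\cI$ and the rank. For the opposite inclusion we may therefore assume $r\ge3$.

\medskip\noindent\emph{Step 1: every point of $\cD\cap\cQ$ can be made asymmetric.}
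For $F\in C_c^\infty(\cQ;\R^d)$, put
\[
\kappa^F=\sk\big((\sigma^u)^{\T}\nabla w^F\sigma^u\big),\qquad U(F)=\cQ\cap\{\kappa+\kappa^F\ne0\}.
\]
The function $\kappa^F$ is continuous and depends linearly on $F$. Call $F$ \emph{feasible} if its support lies in the open set $U(F)$. For feasible $F$, define $S^F\in\sB$ by
\[
S^F_i=F_i\,\frac{\kappa+\kappa^F}{|\kappa+\kappa^F|^2}\,\mathbf 1_{U(F)}\quad(i\le d),\qquad S^F_{d+k}=0.
\]
Then $\langle S_i^F,\kappa+\kappa^F\rangle=F_i$. Hence the pair in Lemma~\ref{lem:field} solves \eqref{twisted}, and
\begin{align}\label{KF}
K^{S^F}=\kappa+\kappa^F.
\end{align}
Let $\cG$ be the union of the sets $U(F)$ over all feasible $F$. Since $F=0$ is feasible, $\cG$ contains $\cQ\cap\{\kappa\ne0\}$.

Let $F$ be feasible, and let $F'$ have compact support in $U(F)$. On the union of the two supports, $|\kappa+\kappa^F|$ is bounded below and $\kappa^{F'}$ is bounded. So $F+\epsilon F'$ is feasible for small $\epsilon>0$. On $\cQ\setminus\cG$, both $\kappa+\kappa^F$ and $\kappa+\kappa^F+\epsilon\kappa^{F'}$ vanish, and hence so does $\kappa^{F'}$. A partition of unity now gives
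\begin{align}\label{closed}
\kappa^{F'}=0\ \text{ on }\cQ\setminus\cG\qquad\text{for every }F'\in C_c^\infty(\cG;\R^d).
\end{align}
The next lemma is the core of the argument. It is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:propagation}
Let Assumption~\ref{ass2} hold. If an open set $\cG\subset\cQ$ contains $\cQ\cap\{\kappa\ne0\}$ and satisfies \eqref{closed}, then it contains $\cD\cap\cQ$.
\end{lemma}

\noindent\emph{Step 2: one twist works almost everywhere on $\cD$.}
By Step 1, countably many sets $U_j=U(F_j)$, with $F_j$ feasible, cover $\cD\cap\cQ$. Consider
\[
\sB_{j,m}=\big\{S\in\sB:\ \mu(U_j\cap\{K^S=0\})<1/m\big\}.
\]
If $S^n\to S$ in $\sB$, then $K^{S^n}\to K^S$ in $\mu$-measure by Lemma~\ref{lem:twist}(i). The measure of a zero set is upper semicontinuous under this convergence, so $\sB_{j,m}$ is open.

It is also dense. Given $S\in\sB$, let $S(\lambda)=S+\lambda(S^{F_j}-S)$. By Lemma~\ref{lem:twist}(ii), $K^{S(\lambda)}$ has a version that is an entire function of $\lambda$ at $\mu$-a.e.\ point. By \eqref{KF}, this function is nonzero at $\lambda=1$ for a.e.\ point of $U_j$, and so it has only countably many zeros. By Fubini's theorem, $K^{S(\lambda)}\ne0$ a.e.\ on $U_j$ for almost every real $\lambda$. Such $\lambda$ can be taken arbitrarily small.

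Baire's theorem gives $S\in\bigcap_{j,m}\sB_{j,m}$. Since $\mu$ is carried by $\cQ$, we have $K^S\ne0$ $\mu$-a.e.\ on $\cD$. We set the action components of $S$ to zero, which does not change $K^S$.

\medskip\noindent\emph{Step 3: reaching the target.}
Let $h$ belong to the right side of \eqref{main}. Fix Borel versions of $h$, $K^S$ and $\cH^S$, and put
\[
A_m=\big\{(t,x)\in\cD:\ |x|\le m,\ |h-\cH^S|\le m,\ |K^S|\ge1/m\big\}.
\]
Define $S^m\in\sB$ by $S_i^m=S_i$ for $i\le d$ and
\[
S^m_{d+k}=\mathbf 1_{A_m}\,(h-\cH^S)_k\,K^S/|K^S|^2.
\]
By \eqref{HS}, $\cH^{S^m}$ equals $h$ on $A_m$ and $\cH^S$ elsewhere. The sets $A_m$ increase to $\cD$ up to a null set. Outside $\cD$, Lemma~\ref{lem:twist}(iii) gives $\cH^S=H_a^\sigma=h$. Hence $\cH^{S^m}\to h$ in $L^2(\mu)$. The following lemma, also proved in Appendix~\ref{app:aux}, passes from twists to models.

\begin{lemma}\label{lem:realize}
Let $r\ge3$, $S\in\sB$ and $\epsilon>0$. There is a rotation field $O$ with $\sup|O-I|\le\epsilon$ and $\|H_a^{\sigma O}-\cH^S\|\le\epsilon$.
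\end{lemma}

Applying it to the twists $S^m$ proves both assertions of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
(i) Since $\sigma^u$ has rank $d$, we have $\kappa(t,\cdot)\equiv0$ exactly when $v(t,\cdot)$ is a gradient field. Let $\tau'$ be the supremum of the times at which this fails. By (F3) and the continuity of $\kappa$, $\cD=[0,\tau')\times\R^d$. Assumption~\ref{ass2} holds, so it remains to prove $\tau'=\tau$.

Put $\eta=(\nabla u)^{\T}H_a^\sigma$. For a continuous vector field $\zeta$ of polynomial growth, let
\[
P_{t,s}\zeta(x)=\E\big[(\nabla X_s^{t,x})^{\T}\zeta(X_s^{t,x})\big].
\]
Since $P_{t,s}\nabla\varphi=\nabla\E[\varphi(X_s^{t,\cdot})]$, the operator $P_{t,s}$ preserves gradient fields. By the chain rule, the driver of \eqref{BSDE} equals
\[
\big(\nabla(b^u)\big)^{\T}Y+\sum_k\big(\nabla(\sigma_k^u)\big)^{\T}Ze_k+\nabla(f^u)-\eta.
\]
It\^o's formula for $(\nabla X_s^{t,x})^{\T}v(s,X_s^{t,x})$ therefore gives, for $t\le s\le T$,
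\begin{align}\label{defect}
v(t,\cdot)=P_{t,s}v(s,\cdot)+\int_t^sP_{t,s'}\big(\nabla(f^u)-\eta\big)(s',\cdot)\,\d s'.
\end{align}
Related identities appear in the proof of \cite[Lemma 3.5]{BHW} and in \cite[Corollary 3.2]{HKJ}.

A continuous field is a gradient if and only if its integral along every closed loop vanishes. This property is preserved by the time integral in \eqref{defect} and by locally bounded pointwise limits. If $t\ge\tau$, then \eqref{defect} with $s=T$ shows that $v(t,\cdot)$ is a gradient. Hence $\tau'\le\tau$. If $\tau'<t<s\le T$, then \eqref{defect} shows that $(s-t)^{-1}\int_t^sP_{t,s'}\eta(s',\cdot)\d s'$ is a gradient. Letting $s\downarrow t$, we see that $\eta(t,\cdot)$ is a gradient. If $\tau'<T$, this extends to $t=T$ by continuity. Hence $\tau\le\tau'$.

(ii) Suppose that \eqref{bandit} holds. Setting $x=0$ shows that $\nabla_ak$ exists, is continuous and has linear growth. Take any equivalent model, any policy and a deterministic initial state $x$. For bounded $\beta$, all moments of the perturbed state are finite, and It\^o's formula gives
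\[
J(\alpha+\epsilon\beta)=V(0,x)+\E\int_0^Tk(t,\alpha_t+\epsilon\beta_t)\d t.
\]
By \eqref{variation}, $H_a^{\tilde\sigma}=(\nabla_ak)^u$ a.e.\ along the trajectory. Integrating over the law of $\xi$ gives this identity $\mu$-a.e. Its right side does not depend on $\tilde\sigma$.

Conversely, suppose that the gradient is identifiable for every policy. By (i) and Proposition~\ref{prop:criterion}, every policy has $\tau=0$. For $c\in\R^l$, let $h^c$ be the Hamiltonian gradient and $V^c$ the cost-to-go of the constant policy $c$. Fix $t_0\in(0,T]$, $i\le d$ and $j\le l$, and consider the policy
\[
u(t,x)=c+(t_0-t)^+x_i\,e_j.
\]
For $0<t<t_0$, the field $\eta(t,\cdot)=(t_0-t)(H_a^\sigma)_j(t,\cdot)\,e_i$ is a gradient. Hence $(H_a^\sigma)_j(t,\cdot)$ depends only on $x_i$. Since $u=c$ from time $t_0$ on, we have $H_a^\sigma(t_0,\cdot)=h^c(t_0,\cdot)$. By continuity, $h^c_j(t_0,\cdot)$ depends only on $x_i$. Taking $i=1$ and $i=2$ shows that $h^c$ does not depend on $x$.

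Formula \eqref{variation}, started from $(t,x)$, now gives
\[
\frac{\d}{\d\lambda}V^{\lambda c}(t,x)=\int_t^Tc^{\T}h^{\lambda c}(s)\d s.
\]
Thus $V^c-V^0$ does not depend on $x$. By (F2), $V^c\in C^{1,2}$ and $\cL^cV^c+f(\cdot,\cdot,c)=0$. Therefore \eqref{bandit} holds with $V=V^0$ and $k(t,c)=-\pa_t(V^c-V^0)$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Condition on the private randomness and the observations up to a grid point. The next piece of the state path solves the martingale problem for $\cL^u$, where $u$ is the policy just selected. By (F3), its law depends only on $b$ and $\sigma\sigma^{\T}$. The actions and costs are functions of this path. Induction over grid points and episodes proves the first claim, and the second is a special case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Continuity and growth follow by differentiating \eqref{v} and \eqref{w} with the help of (F2). Let $(y,z)$ solve the BSDE with the added source, and put $w=v+w^F$. It\^o's formula for $\Phi^{\T}y$ and the Markov property give $y_t=w(t,X_t)$.

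To identify $z$, split the increments of $y$ along a partition as
\[
\big[w(t_{n+1},X_{t_{n+1}})-w(t_{n+1},X_{t_n})\big]+\big[w(t_{n+1},X_{t_n})-w(t_n,X_{t_n})\big].
\]
Multiply by $(W_{t_{n+1}}-W_{t_n})^{\T}$, sum, and let the mesh tend to zero. The total converges in probability to $\int_0^tz_s\d s$. The first brackets contribute $\int_0^t\nabla w\,\sigma^u(s,X_s)\d s$. The second bracket is known at time $t_n$ and tends to zero uniformly in $n$, almost surely. Its contribution is thus a stochastic integral that tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
For $F\in L^2(\mu;\R^d)$, let $(\mathsf YF,\mathsf ZF)$ solve \eqref{BSDE} with $\nabla_xf$ replaced by $F$ and with zero terminal value. For $F\in C_c^\infty(\cQ;\R^d)$, this pair is $(w^F,\nabla w^F\sigma^u)$. By density and (F1), $\mathsf Y$ and $\mathsf Z$ are bounded operators into $L^2(\mu)$.

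Put $(\mathsf T_Sz)_i=\langle\sigma^uS_i,z\rangle$. By (F1), $\mathsf Z\mathsf T_S$ has arbitrarily small norm for the equivalent norm $\|e^{\gamma t/2}\cdot\|$, if $\gamma$ is large. Hence the solution of \eqref{twisted} is
\[
Z^S=\sum_{n\ge0}(\mathsf Z\mathsf T_S)^nZ,\qquad Y^S=Y+\mathsf Y\mathsf T_SZ^S.
\]
This proves (i). Given $R>0$, choose $\gamma$ so that the norms of $\mathsf Z\mathsf T_S$ and $R\,\mathsf Z\mathsf T_{S'}$ have sum less than one. The series for $Z^{S+\lambda S'}$ can then be rearranged in powers of $\lambda$ for $|\lambda|\le R$, which proves (ii).

For (iii), let $\varrho\le T$ be the first time at which $(t,X_t)\notin\cD$. Since $\cD$ is relatively open, $(\varrho,X_\varrho)\notin\cD$. By the strong Markov property, $\kappa(t,X_t)=0$ for a.e.\ $t\ge\varrho$. So $(Y,Z)$ solves \eqref{twisted} on $[\varrho,T]$, and by uniqueness it equals $(Y^S,Z^S)$ there. Consequently $\cH^S=H_a^\sigma$ a.e.\ on $[\varrho,T]$. This interval contains all times at which $(t,X_t)\notin\cD$.
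\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
All coefficients and their partial derivatives are evaluated at $(t,x,u(t,x))$. Let $\Delta_j$ be the right side of \eqref{connection}. Differentiating $\tilde\sigma\tilde\sigma^{\T}=\sigma\sigma^{\T}$ shows that $\Delta_j$ is skew-symmetric. Let $\sigma^+$ be the Moore--Penrose inverse. Then $\Pi=\sigma\sigma^+$ is the orthogonal projection onto the common range of $\sigma$ and $\tilde\sigma$. Hence $\Delta_j\Pi=\Delta_j$, and by skew symmetry $\Pi\Delta_j=\Delta_j$.

The Borel map $S_j=\sigma^+\Delta_j(\sigma^+)^{\T}$ is therefore skew-symmetric and satisfies \eqref{connection}. Moreover,
\[
\sigma S_j=\pa_j\tilde\sigma\,(\sigma^+\tilde\sigma)^{\T}-\pa_j\sigma\,(\sigma^+\sigma)^{\T}.
\]
This is bounded, because $(\sigma^+\tilde\sigma)(\sigma^+\tilde\sigma)^{\T}=\sigma^+\sigma$ is an orthogonal projection.

Now let $S$ be any twist satisfying \eqref{connection}. Let $\tilde X$ and $\tilde v$ be the state and the decoupling field of the model $\tilde\sigma$. By Lemma~\ref{lem:field},
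\[
\d\tilde v_i(t,\tilde X_t)=-\big[\pa_ib^{\T}\tilde v+\langle\pa_i\tilde\sigma\,\tilde\sigma^{\T},\nabla\tilde v\rangle+\pa_if\big]\d t+\nabla\tilde v_i^{\T}\big(\d\tilde X_t-b\,\d t\big).
\]
The stochastic integral is a limit in probability of Riemann sums, so this identity is a property of the law of $\tilde X$. By (F3), it also holds for $X$. Finally, \eqref{connection} gives
\[
\langle\pa_j\tilde\sigma\,\tilde\sigma^{\T},\nabla\tilde v\rangle=\langle\pa_j\sigma+\sigma S_j,\nabla\tilde v\,\sigma\rangle,\qquad j\le d+l,
\]
and $|\nabla\tilde v\,\sigma|=|\nabla\tilde v\,\tilde\sigma|$ is square-integrable. The indices $j\le d$ show that $(Y^S,Z^S)=(\tilde v,\nabla\tilde v\,\sigma)$. The remaining indices show that $\cH^S=H_a^{\tilde\sigma}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:propagation}]
The set $\cE=(\cD\cap\cQ)\setminus\cG$ is relatively closed in the open set $\cD\cap\cQ$. We must show that it is empty. A \emph{barrier} at $z=(t_*,x_*)\in\cE$ is a polynomial
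\[
\Psi(t,x)=c_0(t-t_*)+p^{\T}(x-x_*)+\tfrac12(x-x_*)^{\T}P(x-x_*),\qquad P=P^{\T},
\]
such that all points close enough to $z$ with $t\ge t_*$ and $\Psi>0$ lie in $\cG$. Steps 1--4 show that every barrier satisfies $\cL^u\Psi(z)\le0$. Step 5 constructs a barrier violating this if $\cE\neq\emptyset$. Write $\sigma_*=\sigma^u(z)$, and let $\varsigma_k=\sigma_k^u$ be the columns of $\sigma^u$.

\medskip\noindent\emph{Step 1: blow-up at $z\in\cE$.}
For small $\rho>0$ and $s\in[0,2]$, put $t=t_*+\rho^2s$ and $B_s=\rho^{-1}(W_t-W_{t_*})$. Then $B$ is a standard Brownian motion. In Steps 1--4, $X$ and $\Phi$ start from $z$. For $\theta\in\R^r$, let $X'$ and $\Phi'$ be their derivatives with respect to the initial state in the direction $\sigma_*\theta$. The equations for these processes and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{expansion}
\begin{gathered}
X_t=x_*+\rho\,\sigma_*B_s+o(\rho),\qquad\Phi_t=I+o(1),\qquad\Phi'_t=O(1),\\
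X'_t=\sigma_*\theta+\rho\sum_k\nabla\varsigma_k(z)\sigma_*\theta\,B_s^k+o(\rho).
\end{gathered}
\end{equation}
Here and below, the error terms are measured in every $L^q(\Omega)$, $q<\infty$, uniformly in $s\in[0,2]$.

Let $\varphi^*$ be a bounded smooth function on $[0,2]\times\R^r$ that vanishes near $s=0$ and has a gradient of linear growth. Call it a \emph{profile} if, for small $\rho$, there are functions $\chi^\rho\in C_c^\infty(\cG)$ that vanish for $t\ge t_*+2\rho^2$ and satisfy $|\chi^\rho|\le C/\rho$ and
\begin{align}\label{profile}
\rho^2\,\nabla\chi^\rho(t,X_t)^{\T}X'_t=\theta^{\T}\nabla\varphi^*(s,B_s)+o(1)\qquad\text{for every }\theta\in\R^r.
\end{align}
We claim that every profile satisfies
\begin{align}\label{mzero}
m:=\int_0^2\E\big[\varphi^*(s,B_s)B_s\big]\frac{\d s}{s}=0.
\end{align}
Indeed, let $e\in\R^d$ and $F=\chi^\rho e$. Differentiating \eqref{w} gives
\[
\nabla w^F(z)\sigma_*\theta=\rho^2\int_0^2\E\Big[(\Phi'_t)^{\T}e\,\chi^\rho(t,X_t)+\Phi_t^{\T}e\,\nabla\chi^\rho(t,X_t)^{\T}X'_t\Big]\d s.
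\]
The first term contributes $O(\rho)$. By \eqref{profile} and Gaussian integration by parts, the second contributes $e\,m^{\T}\theta+o(1)$. By \eqref{closed}, $\sigma_*^{\T}\nabla w^F(z)\sigma_*$ is symmetric, and hence so is its limit $(\sigma_*^{\T}e)m^{\T}$. If $m\ne0$, every vector $\sigma_*^{\T}e$ is then a multiple of $m$. This is impossible because $\sigma_*$ has rank at least two.

\medskip\noindent\emph{Step 2: every barrier satisfies $\sigma_*^{\T}p=0$.}
Suppose not. Choose a smooth $\varphi\ge0$ with compact support in $(0,2)\times\{x\in\R^d:p^{\T}x>0\}$ and with $\varphi(1,\sigma_*\sigma_*^{\T}p)>0$. Put
\[
\chi^\rho(t,x)=\frac1\rho\,\varphi\Big(\frac{t-t_*}{\rho^2},\frac{x-x_*}{\rho}\Big).
\]
On its support, $p^{\T}(x-x_*)$ is at least a positive multiple of $\rho$, while the other terms of $\Psi$ are $O(\rho^2)$. So the support lies in $\cG$ for small $\rho$. By \eqref{expansion}, $\varphi^*(s,y)=\varphi(s,\sigma_*y)$ is a profile. But
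\[
p^{\T}\sigma_*m=\int_0^2\E\big[\varphi(s,\sigma_*B_s)\,p^{\T}\sigma_*B_s\big]\frac{\d s}{s}>0,
\]
which contradicts \eqref{mzero}.

\medskip\noindent\emph{Step 3: for every barrier, the following matrix is symmetric:}
\[
A_{jk}=\varsigma_j^{\T}\nabla\big(\varsigma_k^{\T}\nabla\Psi\big)(z)=\big(p^{\T}\nabla\varsigma_k\,\varsigma_j+\varsigma_k^{\T}P\varsigma_j\big)(z).
\]
If $\sigma^u$ has rank $d$, then $p=0$ by Step 2 and the claim is clear. Otherwise $\sigma^u$ is locally Lipschitz. Let $(\nu_0,\nu)\in\R\times\R^d$ be an exterior normal at any point $(t_1,x_1)\in\cE$. Then
\[
(2\nu_0-1)(t-t_1)+2\nu^{\T}(x-x_1)-|x-x_1|^2
\]
is a barrier there, since for $0\le t-t_1\le1$ it is positive only inside the exterior ball. By Step 2, the fields $(0,\varsigma_k)$ are orthogonal to all exterior normals. By (F4), their local flows preserve $\cE$ in both directions.

Starting from $z$, follow $\varsigma_j$, $\varsigma_k$, $-\varsigma_j$ and $-\varsigma_k$ in turn, each for a duration $\epsilon$, with the time coordinate frozen at $t_*$. These fields are $C^2$ in $x$, so we arrive at
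\[
\big(t_*,\ x_*+\epsilon^2(\nabla\varsigma_k\,\varsigma_j-\nabla\varsigma_j\,\varsigma_k)(z)+o(\epsilon^2)\big)\in\cE.
\]
At this point $\Psi\le0$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $A_{jk}-A_{kj}\le0$. Exchanging $j$ and $k$ gives equality.

\medskip\noindent\emph{Step 4: every barrier satisfies $c:=\cL^u\Psi(z)\le0$.}
By Step 2 and Assumption~\ref{ass2}, $\varsigma_k(t,x_*)^{\T}p=O(\rho^2)$. Thus \eqref{expansion} gives
\[
(\varsigma_k^{\T}\nabla\Psi)(t,X_t)=\rho\sum_jA_{jk}B^j_s+o(\rho).
\]
By It\^o's formula and Step 3,
\begin{align}\label{Psi1}
\rho^{-2}\Psi(t,X_t)=\Gamma(s,B_s)+o(1),\qquad\Gamma(s,y):=cs+\tfrac12\big(y^{\T}Ay-s\,\tr A\big).
\end{align}
Using \eqref{expansion} and $\sigma_*^{\T}p=0$ once more,
\begin{align}\label{Psi2}
\rho^{-1}\nabla\Psi(t,X_t)^{\T}X'_t=\theta^{\T}AB_s+o(1)=\theta^{\T}\nabla\Gamma(s,B_s)+o(1).
\end{align}
Suppose that $c>0$. Since $\E[\Gamma(1,B_1)]=c$, the open set $\{\Gamma(1,\cdot)>0\}$ is nonempty. It contains a point $y_0$ with $\nu:=\sigma_*y_0\ne0$. Choose a smooth $\varphi\ge0$ with compact support in $(0,2)\times\{x:\nu^{\T}x>0\}\times(0,\infty)$ and with $\varphi(1,\nu,\Gamma(1,y_0))>0$. Put
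\[
\chi^\rho(t,x)=\frac1\rho\,\varphi\Big(\frac{t-t_*}{\rho^2},\frac{x-x_*}{\rho},\frac{\Psi(t,x)}{\rho^2}\Big).
\]
Since $\Psi$ is a barrier, $\chi^\rho\in C_c^\infty(\cG)$ for small $\rho$. By \eqref{expansion}, \eqref{Psi1}, \eqref{Psi2} and the chain rule, $\varphi^*(s,y)=\varphi(s,\sigma_*y,\Gamma(s,y))$ is a profile. As in Step 2, $\nu^{\T}\sigma_*m>0$, which contradicts \eqref{mzero}.

\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $(t_0,x_0)\in\cE$. By the definition of $\cD$, there is a smooth $\zeta\ge0$ with compact support in $\cQ\cap\{\kappa\ne0\}\subset\cG$ such that
\[
\pi(t,x)=\E\int_t^T\zeta(s,X_s^{t,x})\d s
\]
is positive at $(t_0,x_0)$. The function $\pi$ is bounded and vanishes outside $\cD$. By (F2), it is $C^{1,2}$ and satisfies $\cL^u\pi=-\zeta$.

Let $\Upsilon=e^{\gamma(T-t)}(1+|x|^2)$, with $\gamma$ so large that $\cL^u\Upsilon<0$. For small $\epsilon>0$, the function $\pi-\epsilon\Upsilon$ attains a positive maximum over the closed set $([t_0,T]\times\R^d)\setminus\cG$, at some point $z=(t_*,x_*)$. Since $\pi(z)>0$, we have $z\in\cE$. Since $\zeta(z)=0$, we have $\cL^u(\pi-\epsilon\Upsilon)(z)>0$.

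Take the Taylor polynomial of $\pi-\epsilon\Upsilon$ at $z$, with the linear term in $t$ and the linear and quadratic terms in $x$, but without the constant term. Subtract $\epsilon'(t-t_*+|x-x_*|^2)$ and call the result $\Psi$. At points near $z$ with $t\ge t_*$ and $\Psi>0$, the function $\pi-\epsilon\Upsilon$ exceeds its value at $z$. Such points lie in $\cG$, so $\Psi$ is a barrier. For small $\epsilon'>0$ it satisfies $\cL^u\Psi(z)>0$, which contradicts Step 4.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
\emph{Step 1: stability.}
Let $(S^m)$ be bounded in $\sB$, and let $S\in\sB$. Assume that the action components of $S^m$ converge $\mu$-a.e.\ to those of $S$. Assume also that, almost surely, $S_i^m(\cdot,X_\cdot)\to S_i(\cdot,X_\cdot)$ weakly in $L^2(0,T)$ for $i\le d$. We claim that $\cH^{S^m}\to\cH^S$ in $L^2(\mu)$.

Put $(N^m_t)_i=\int_0^t\langle S_i^m-S_i,K^S\rangle(s,X_s)\d s$. Almost surely, this tends to zero for every $t$, and it is dominated by $C\int_0^T|Z^S_s|\d s$. The pair $(Y^{S^m}-Y^S+N^m,Z^{S^m}-Z^S)$ solves a linear BSDE with coefficients bounded uniformly in $m$. Its terminal value is $N_T^m$ and its source is $-((\nabla_xb)^u)^{\T}N^m$. By (F1) and dominated convergence, $(Y^{S^m},Z^{S^m})\to(Y^S,Z^S)$ in norm. The claim follows from \eqref{HS}.

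Write a given $S\in\sB$ in the form
\[
S_{d+k}=R_k,\qquad S_i=\bar S_i-\sum_k\pa_iu_k\,R_k.
\]
The maps $R_k$ and $\bar S_i$ are $\mu$-a.e.\ limits of maps in $C_c^\infty(\cQ;\so(r))$ that are uniformly $O((1+|x|)^{-1})$. By the claim, we may assume that $R_k$ and $\bar S_i$ are themselves in $C_c^\infty(\cQ;\so(r))$. In view of \eqref{rotationtwist}, it remains to approximate $\bar S_i$ weakly in time by $\pa_i(O^u)(O^u)^{\T}$.

\medskip\noindent\emph{Step 2: one wave.}
Decompose
\[
\bar S_i=\sum_{p=1}^{n}\mathbf 1_{\{i=i_p\}}\,c_p(t,x)\,\Lambda_p,\qquad i\le d,
\]
where $c_p\in C_c^\infty(\cQ)$ and each $\Lambda_p$ has the form $e_j\wedge e_k:=e_je_k^{\T}-e_ke_j^{\T}$. Since $r\ge3$, we can pick an index $o\notin\{j,k\}$. The matrices $\Lambda'_p=e_j\wedge e_o$ and $\Lambda''_p=e_o\wedge e_k$ satisfy
\[
e^{\phi\Lambda'_p}\Lambda''_pe^{-\phi\Lambda'_p}=\cos\phi\,\Lambda''_p+\sin\phi\,\Lambda_p.
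\]
Let $\zeta\in C_c^\infty(\R^d)$ equal $1$ near the spatial supports of all $c_p$. For small $\gamma>0$ and a phase $\vartheta_p\in\R/2\pi\mathbb Z$, put $\Theta_p=\gamma^{-2}x_{i_p}+\vartheta_p$ and
\[
\phi'_p=\arcsin(2\gamma c_p\cos\Theta_p),\qquad\phi''_p=\gamma\zeta\sin\Theta_p,\qquad Q_p=e^{\phi'_p\Lambda'_p}e^{\phi''_p\Lambda''_p}.
\]
Then
\[
\pa_iQ_p\,Q_p^{\T}=\pa_i\phi'_p\,\Lambda'_p+\pa_i\phi''_p\cos\phi'_p\,\Lambda''_p+\pa_i\phi''_p\sin\phi'_p\,\Lambda_p.
\]
The first two terms change sign under $\vartheta_p\mapsto\vartheta_p+\pi$. The third equals $2\cos^2\Theta_p\,\mathbf 1_{\{i=i_p\}}c_p\Lambda_p$. Hence the mean of $\pa_iQ_p\,Q_p^{\T}$ over $\vartheta_p$ is exactly $\mathbf 1_{\{i=i_p\}}c_p\Lambda_p$.

\medskip\noindent\emph{Step 3: superposition.}
Let $Q(t,x,\vartheta)=Q_1\cdots Q_n$ and $\Pi_p=Q_1\cdots Q_{p-1}$. Then
\[
\pa_iQ\,Q^{\T}=\sum_p\Pi_p\big(\pa_iQ_p\,Q_p^{\T}\big)\Pi_p^{\T}.
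\]
The factor $\Pi_p$ does not depend on $\vartheta_p$, and $|\Pi_p-I|\le C\gamma$. Average the $p$-th term over $\vartheta_p$ first. This shows that the mean $\bar S_i^\gamma$ of $\pa_iQ\,Q^{\T}$ over all phases satisfies $|\bar S_i^\gamma-\bar S_i|\le C\gamma$. Its support lies in a fixed compact set.

Choose $\omega\in\R^n$ with rationally independent entries. Let $O_m$ be the rotation field \eqref{rotation} built from the $R_k$ and the angles $\phi'_p,\phi''_p$ with phases $\vartheta=mt\omega$. Then $O_m^u(t,x)=Q(t,x,mt\omega)$. For fixed $\gamma$, the twists of the $O_m$ are bounded in $\sB$, since no time derivative is taken.

Along a continuous path $X$, the function $(t,\vartheta)\mapsto\pa_iQ\,Q^{\T}(t,X_t,\vartheta)$ is continuous. Approximate it uniformly by trigonometric polynomials in $\vartheta$ with coefficients continuous in $t$, and apply the Riemann--Lebesgue lemma. This gives
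\[
\pa_i(O_m^u)(O_m^u)^{\T}(\cdot,X_\cdot)\longrightarrow\bar S_i^\gamma(\cdot,X_\cdot)\qquad\text{weakly in }L^2(0,T).
\]
Now apply Step 1 twice, first as $m\to\infty$ and then as $\gamma\to0$. With Lemma~\ref{lem:equiv}, we obtain $\|H_a^{\sigma O_m}-\cH^S\|\le\epsilon$ for small $\gamma$ and large $m$, whatever the value of $\delta$ in \eqref{rotation}. Finally, $\sup|O_m-I|\le C(\delta+\gamma)$ with $C$ independent of $m$, $\gamma$ and $\delta$. This is at most $\epsilon$ when $\gamma$ and $\delta$ are small.
\end{proof}

\end{document}
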